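# Asymptotically Optimal Competitive Ratios for Online Multidimensional Knapsack with Small Items and Known Total Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Bao, and Zhou showed that announcing the total weight of the items lowers the competitive ratio of online knapsack from $\ln\theta+1$ to $\mathcal W(\frac{\theta-1}{e})+1$. Here $\theta=U/L$ is the spread of the value-to-weight ratios and $\mathcal W$ is the Lambert-W function. We determine how far this gain extends to $d$ resources, for items that are divisible or vanishingly small. For every choice of $\theta$, capacities, and total weights, we define a number $R$ and prove that the optimal ratio lies between $R-O(\sqrt R)$ and $R+O(\ln(R+2))$, with absolute constants. The algorithms are deterministic, and the lower bounds allow randomization. When each resource is requested $W>1$ times its capacity, $R$ can be replaced by the root of one explicit equation. In that case, for fixed $\theta$ and $W$, the optimal ratio tends to exactly $\frac{\theta W}{\theta+W-1}$ as $d\to\infty$. This is the ratio of accepting a $1/W$ share of every item without reading its value. The logarithmic guarantee therefore has no dimension-free extension.

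## Introduction

In the online knapsack problem, items arrive one at a time and must be accepted or rejected immediately. For small items with value-to-weight ratios in $[L,U]$, the optimal competitive ratio is $\ln\theta+1$, where $\theta=U/L$ (Zhou, Chakrabarty, and Lukose 2008). Wu, Bao, and Zhou observed that an algorithm told the total weight can always finish with a full knapsack. Their Known Weight Algorithm (KWA) uses this to reach $\mathcal W(\frac{\theta-1}{e})+1$. They name the multidimensional problem as a direction for future work.

Their own applications involve several resources.

1. **Cloud allocation.** A job needs processors, memory, and bandwidth together, and the provider forecasts demand for each.
2. **Cargo loading.** A shipment occupies space on every leg of its route, and the carrier forecasts demand for each leg.

With several resources, waiting and filling up at the end can fail, because one exhausted resource may block every remaining item. How much are the totals worth then? We answer this question up to lower-order terms for every vector of totals. Throughout, items are divisible or vanishingly small, and $R^*$ denotes the optimal ratio.

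We first present the Scaled Score Algorithm (SSA), whose ratio is $R_0+O(\ln(R_0+2))$ for an explicitly defined number $R_0$. Let $\Lambda$ be the quotient of the natural upper and lower bounds that the totals give on the offline optimum. A lower bound shows that SSA is asymptotically optimal when $\Lambda\gg R_0$, and that $R^*=\Theta(1+\min\{R_0,\Lambda\})$ always.

Next, the Adjusted Score Algorithm (ASA) also exploits the fact that all the announced weight must arrive. Its ratio is governed by the value $R_1$ of an optimization problem. We turn every feasible solution of that problem into a hard input distribution. This gives our main result:
$$R^*=(1+o(1))\min\{R_0,R_1\}$$
as the minimum grows, uniformly in all parameters.

Finally, we study *balanced* totals, where every resource is requested $W>1$ times its capacity. The Balanced Weight Algorithm (BWA) has ratio at most $\rho+2$, where
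$$\rho=T\left(1-(d\theta)^{-1/T}\right),\qquad T=W(1-\rho/\theta),$$
and no algorithm beats $\rho-O(\sqrt\rho)$. In the worst case over $W$, the optimal ratio is therefore asymptotic to $\min\{\theta,\ln(d\theta)\}$. We also find the exact limit as $d\to\infty$. For $\theta=100$, KWA guarantees about $3.63$ for every $W$, while the best guarantee valid for every $W$ and every $d$ is exactly $100$.

## Literature Review

Buchbinder and Naor (2009) give logarithmic upper and lower bounds for online packing, and Zhang, Li, and Wu (2017) study posted prices for several resources. We use the model of Yang et al. (2021), who obtain the order-optimal ratio $O(\log(\theta\alpha))$ without totals. Here $\alpha$ is the sum of the capacities divided by the smallest one. Sun et al. (2022) add departures. The lower bounds in these works do not reveal the totals to the algorithm, and revealing them can change the order of the ratio. For example, with two resources and balanced totals our bound is at most $\ln(2\theta)+2$, however large $\alpha$ is.

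### Online Algorithms with Aggregate Information

The closest work is that of Wu, Bao, and Zhou, which treats one resource. El-Yaniv et al. (2001) solve one-way trading with a known horizon, and Wang et al. (2025) add rate limits, again for one resource. Im et al. (2021) use finer predictions, giving the weight at each value-to-weight ratio. Banerjee et al. (2022) use predicted total values for Nash welfare. Like ASA and BWA, their algorithm combines a uniform share with an adaptive one. We know of no earlier tight bounds for multidimensional knapsack with known totals.

Several of our tools have precedents. The expression $T(1-e^{-\ell/T})$ appears in El-Yaniv et al. (2001). Accepting just enough to keep pace with the optimum is their idea, developed further by Lin et al. (2019). Keeping a profile of the best offers for each resource comes from allocation with free disposal (Feldman et al. 2009). Our lower bounds use martingales that grow geometrically or die (Hill and Kertz 1983), and randomly shrinking candidate sets (Karp, Vazirani, and Vazirani 1990; Awerbuch et al. 1996). The new task is to meet prescribed totals on every input without losing the leading constant.

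## Problem Formulation

Resource $j\in[d]$ has capacity $C_j>0$. Item $i$ has a value $v_i$ and a nonzero weight vector $w_i\ge0$, where $w_{ij}$ is measured as a fraction of $C_j$. The *size* of a weight vector is $|w|=\sum_jC_jw_j$, and the *density* of an item is its value divided by its size. We scale values so that $L=1$. Thus $|w_i|\le v_i\le\theta|w_i|$. The offline problem is
$$\mathtt{OPT}=\max\Big\{\sum_iv_ix_i:\ \sum_iw_{ij}x_i\le1\ \ \forall j,\quad 0\le x_i\le 1\ \ \forall i\Big\}.$$

The online algorithm knows $\theta$, the capacities, and the totals $\mathbf W=\sum_iw_i$. It fixes $x_i$ when item $i$ arrives. For these known parameters, $R^*$ is the infimum over algorithms of $\sup_I\mathtt{OPT}(I)/\mathtt{ALG}(I)$. Randomization does not change $R^*$, since an algorithm can play its expected decisions. Cutting an item into equal pieces leaves $\mathtt{OPT}$ unchanged, so our algorithms may assume $w_{ij}\le1$.

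Two lemmas are used throughout. All proofs follow the references.

**Lemma 1 (Small Items).** *Fix the known parameters. The optimal ratio for 0–1 decisions on items with all $w_{ij}\le\eta$ tends to $R^*$ as $\eta\to0$, for both deterministic and randomized algorithms.*

**Lemma 2 (Martingale Prices).** *Consider a finitely supported random input, revealed over steps $t=1,\dots,n$ with at most one item per step. Let $p(t)\in\mathbb R^d_{\ge0}$ be a martingale in a filtration to which the input is adapted, with $p(0)$ deterministic. If every item satisfies $v_t\le p(t)\cdot w_t$, then $R^*\ge\mathbb E[\mathtt{OPT}]/\sum_jp_j(0)$.*

Number the resources so that $W_1\ge\dots\ge W_d>0$. We assume $W_1>1$, as otherwise everything fits. Define
$$D=\frac{|\mathbf W|}{W_1},\qquad Z=\theta\sum_jC_j\min\{W_j,1\},\qquad\Lambda=\frac ZD .$$
The *proportional rule* $x_i=1/W_1$ is feasible and earns at least $D$. Hence $D\le\mathtt{OPT}\le Z$ and $1\le R^*\le\Lambda$.

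Write $y^+=\max\{y,0\}$, let $\mathbf e_j$ be the $j$th unit vector, and put
$$\psi(s)=\ln\frac1{1-s},\qquad F(T,\ell)=T\left(1-e^{-\ell/T}\right).$$
For $T>0$ and $\ell\ge0$, the partial derivatives of $F$ are $1-q+q\ln q$ and $q$, where $q=e^{-\ell/T}$. So $F$ is nondecreasing and 1-Lipschitz in each argument.

## Scaled Score Algorithm (SSA)

All three algorithms give each item a *score* $s_i\in[0,1)$, which measures how much it improves on earlier items. The scoring procedure takes initial levels $z_j>0$, a cap $K\ge0$, and a working value $v_i'\ge0$ for each item.

Resource $j$ keeps a positive nondecreasing step function $f_j$ on $[0,1)$. When item $i$ arrives, for each $j$ with $w_{ij}>0$ and each $s\in(0,1)$, define $\phi_{ij}(s)$ by
$$\int_0^{w_{ij}}\Big(1-\frac{f_j(t)}{\phi_{ij}(s)}\Big)^+dt=s\,w_{ij}.\tag1$$
Set $\phi_{ij}(0)=\min f_j$. Then $\phi_{ij}$ is continuous and strictly increasing, and it tends to infinity as $s\to1$. The same is true of $\pi_i(s)=\sum_jw_{ij}\phi_{ij}(s)$.

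**Algorithm 1: Scoring Procedure**

1. Set $f_j\equiv z_j$ for every $j$. Then perform Steps 2–4 for each item $i$.
2. If $v_i'\le\pi_i(0)$, set $s_i=0$. Otherwise solve $\pi_i(s_i)=v_i'$.
3. If $\sum_{t\le i}s_tv_t'>K$, lower $s_i$ until this sum equals $K$.
4. For each $j$ with $w_{ij}>0$, replace $f_j$ by $\max\{f_j,\phi_{ij}(s_i)\}$ on $[0,w_{ij})$. Rearrange $f_j$ in nondecreasing order.

**Lemma 3 (Scores).** *For every feasible solution $x^*$ and every resource $j$,*
$$\sum_is_iv_i'\ge\min\Big\{K,\ \sum_ix_i^*(v_i'-z\cdot w_i)\Big\},\tag2$$
$$\sum_iw_{ij}\psi(s_i)\le\ln(1+K/z_j).\tag3$$

To choose the initial levels, define
$$\zeta_j(r)=Z\big((1-r/W_j)^+\big)^{W_j},\qquad R_0=\min\Big\{r\ge0:\ \sum_j(\zeta_j(r)-C_j)^+\le D\Big\}.\tag4$$

**Algorithm 2: SSA**

1. Run Algorithm 1 with $v_i'=v_i$, $K=Z$, and $z_j=\max\{C_j,\zeta_j(R_0)\}/(R_0+4)$.
2. Accept the fraction $x_i=s_i/N$, where $N=R_0+\ln(R_0+5)$.

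### Competitive Analysis of SSA

**Theorem 1 (Upper Bound).** *SSA is feasible and has ratio at most $R_0+\ln(R_0+5)+4$.*

For the lower bound, each of several resources receives an independent run of rising offers that may end at any time. A final item supplies the rest of the announced weight.

**Theorem 2 (Lower Bound).** *If $0<\varepsilon\le\frac1{10}$ and $2\le r\le\min\{R_0,\varepsilon^5\Lambda\}$, then $R^*\ge(1-8\varepsilon)r-5\ln(r/\varepsilon)$.*

**Corollary 1.** *We have $R^*=\Theta(1+\min\{R_0,\Lambda\})$, with absolute constants. If $R_0\to\infty$ and $\Lambda/R_0\to\infty$, then $R^*=(1+o(1))R_0$.*

A single total can matter greatly. Take unit capacities, $\theta=1$, and all totals equal to $2$. Then $\Lambda=1$, so $R^*=1$. Raising $W_1$ to $d$ gives $\Lambda>d/3$ and $R_0=\ln d-O(1)$, so $R^*=(1+o(1))\ln d$. This is the same order as with no information.

## Adjusted Score Algorithm (ASA)

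When $\Lambda$ is not much larger than $R_0$, the items that merely complete the totals are valuable to the algorithm. The adversary must then use heavily requested resources both to hide the best items and to block these filler items. The following problem describes that trade-off.

Let $\ell_k=\ln(3\Lambda k)$. A *batch* $h$ has a nonzero weight vector $u_h\ge0$, a value $V_h\in[|u_h|,\theta|u_h|]$, a score $s_h\in[0,1)$, and a label $k_h\in[d]$. A *plan* is a finite list of batches together with numbers $y_1,\dots,y_d\ge0$ such that
$$\sum_hu_h=\mathbf W,\qquad\sum_hs_hu_h\le\mathbf 1,\tag5$$
$$\sum_{h:k_h=k}V_h\le y_kW_k,\qquad\sum_{h:k_h=k}V_h\psi(s_h)\le y_k\ell_k\qquad\forall k.\tag6$$
Its *gain* is $G=\sum_hs_hV_h$ and its *cost* is $Y=\sum_ky_k$. Define
$$R_1=\sup_{\text{plans}}G/Y.$$

Informally, the offline solution keeps a share $s_h$ of batch $h$. The $k_h$ most requested resources conceal which share it is, and the algorithm earns $Y$. By (5) and (6), every plan satisfies
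$$Y\ge D,\qquad G\le Z,\qquad G\le YW_1.\tag7$$

ASA takes its parameters from the dual of this problem. They depend only on information available before the first arrival.

**Lemma 4 (Multipliers).** *There exist $\nu\in\mathbb R^d$, $\lambda,a\in\mathbb R^d_{\ge0}$, and $b\in[0,1]^d$ such that*
$$\nu\cdot\mathbf W\ge\sum_j\lambda_j,\qquad a_kW_k+b_k\ell_k\le R_1\quad\forall k.\tag8$$
*Moreover, for every item $(w,v)$ of density in $[1,\theta]$, every $s\in[0,1)$, and every $k$,*
$$s(v-\lambda\cdot w)+\nu\cdot w\le(a_k+b_k\psi(s))\,v.\tag9$$

**Algorithm 3: ASA**

1. Run Algorithm 1 with $v_i'=(v_i-\lambda\cdot w_i)^+$, $K=Z$, and $z_k=D/(2k(1+\ln k)^2)$.
2. With $N=R_1+2\ln(R_1+1)+2$, accept the fraction
$$x_i=\frac1N\Big(\frac{(s_iv_i'+\nu\cdot w_i)^+}{v_i}+\frac1{W_1}\Big).$$

### Competitive Analysis of ASA

**Theorem 3 (Upper Bound).** *ASA is feasible and has ratio at most $R_1+2\ln(R_1+1)+2$.*

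In the other direction, we realize a plan by repeatedly eliminating random members of a set of resources. Items that use an eliminated resource belong to the offline solution, but the algorithm learns this only after deciding on them.

**Theorem 4 (Lower Bound).** *$R^*\ge R_1-2\sqrt{R_1}-4\ln\Lambda-7$.*

Theorem 2 is effective for large $\Lambda$, and Theorem 4 for small $\Lambda$. Together they show that the better of SSA and ASA is always asymptotically optimal.

**Theorem 5 (Optimality).** *For all $d$, $\theta$, capacities, and totals with $W_1>1$, the number $R=\min\{R_0,R_1\}$ satisfies*
$$R-O(\sqrt R)\le R^*\le R+2\ln(R+5)+4,$$
*where the implied constant is absolute.*

## Balanced Weight Algorithm (BWA)

Now suppose $W_j=W>1$ for every $j$, with arbitrary capacities. Scale capacities and values together so that $\sum_jC_j=1$. Then $D=1$ and $Z=\Lambda=\theta$.

Let $\ell=\ln(d\theta)$, and let $\rho\in[0,\theta)$ solve
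$$\rho=F(T,\ell),\qquad T=W(1-\rho/\theta).\tag{10}$$
The root exists and is unique, because the right side is continuous, nonincreasing in $\rho$, and tends to $0$ as $\rho\to\theta$. Put $q=e^{-\ell/T}$ and $g=1-q+q\ln q$.

**Algorithm 4: BWA**

1. If $W<2$, use the proportional rule instead of Steps 2–3.
2. Run Algorithm 1 with $v_i'=v_i-|w_i|$, $K=\theta-1$, and $z_j=1/d$.
3. With $N=gW+q\ell+2$, accept the fraction $x_i=(\max\{s_i,g\}+2/W)/N$.

### Competitive Analysis of BWA

**Theorem 6 (Balanced Totals).** *For balanced totals, BWA is feasible and has ratio at most $\rho+2$. Conversely, $R^*\ge\rho-O(\sqrt\rho)$, with an absolute constant.*

As $W\to\infty$, the root $\rho$ increases to $\min\{\theta,\ln(d\theta)\}$. The worst-case ratio therefore grows with $\ln d$ until it reaches about $\theta$. For $d=1$, this agrees with KWA to leading order but is less precise. For many resources we obtain an exact value.

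**Theorem 7 (Exact Limit).** *For balanced totals, the proportional rule has ratio at most*
$$P=\frac{\theta W}{\theta+W-1}.$$
*For fixed $\theta$ and $W$, we have $R^*\to P$ as $d\to\infty$, uniformly over capacities. In particular, the supremum of $R^*$ over $d$ and $W$ is $\theta$.*

## Conclusion

For divisible or vanishingly small items, we have determined the optimal ratio with known totals up to lower-order terms. Balanced totals remove the dependence on capacities from the leading term. They do not preserve the logarithmic guarantee of KWA: in the limit of many resources, reading the values gives no worst-case advantage. Two questions remain open. One is whether the error $O(\sqrt R)$ can be made logarithmic. The other is the best consistency–robustness trade-off when the vector of totals is only predicted.

## References

Awerbuch, B.; Azar, Y.; Fiat, A.; and Leighton, T. 1996. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*.

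Banerjee, S.; Gkatzelis, V.; Gorokh, A.; and Jin, B. 2022. Online Nash social welfare maximization with predictions. In *SODA*.

Buchbinder, N.; and Naor, J. 2009. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2).

El-Yaniv, R.; Fiat, A.; Karp, R. M.; and Turpin, G. 2001. Optimal search and one-way trading online algorithms. *Algorithmica*, 30.

Feldman, J.; Korula, N.; Mirrokni, V.; Muthukrishnan, S.; and Pál, M. 2009. Online ad assignment with free disposal. In *WINE*.

Hill, T. P.; and Kertz, R. P. 1983. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the AMS*, 278.

Im, S.; Kumar, R.; Montazer Qaem, M.; and Purohit, M. 2021. Online knapsack with frequency predictions. In *NeurIPS*.

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

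Lin, Q.; Yi, H.; Pang, J.; Chen, M.; Wierman, A.; Honig, M.; and Xiao, Y. 2019. Competitive online optimization under inventory constraints. arXiv:1901.09161.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Sun, B.; Yang, L.; Hajiesmaili, M.; Wierman, A.; Lui, J. C. S.; Towsley, D.; and Tsang, D. H. K. 2022. The online knapsack problem with departures. *POMACS*, 6(3).

Wang, Y.; Nourmohammadi Sigaroudi, H.; Sun, B.; Ardakanian, O.; and Tan, X. 2025. Knowing when to stop matters: A unified framework for online conversion under horizon uncertainty. arXiv:2502.03817.

Wu, B.; Bao, W.; and Zhou, B. Augmenting online algorithms for knapsack problem with total weight information. Manuscript.

Yang, L.; Zeynali, A.; Hajiesmaili, M. H.; Sitaraman, R. K.; and Towsley, D. 2021. Competitive algorithms for online multidimensional knapsack problems. *POMACS*, 5(3).

Zhang, Z.; Li, Z.; and Wu, C. 2017. Optimal posted prices for online cloud resource allocation. *POMACS*, 1(1).

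Zhou, Y.; Chakrabarty, D.; and Lukose, R. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*.

## Complete Proof for the Preliminary Lemmas

### Proof of Lemma 1

Implied constants here may depend on the fixed parameters. Given fractional decisions $x_i$ and a number $\delta\in(0,1)$, choose $\hat x_i\in\{0,1\}$ online to minimize the Euclidean norm of
$$\sum_{t\le i}\big(\hat x_t-(1-\delta)x_t\big)(w_t,v_t).$$
A coin with mean $(1-\delta)x_i$ raises the squared norm by at most $\|(w_i,v_i)\|^2$ in expectation, and the minimizing choice does no worse. The totals are fixed, so $\sum_i\|(w_i,v_i)\|^2=O(\eta)$.

For a suitable $\delta=O(\sqrt\eta)$, the rounded solution is therefore feasible and loses $O(\sqrt\eta)$ in value. Applied offline, the same rounding shows that the 0–1 optimum is at least $\mathtt{OPT}-O(\sqrt\eta)$. Both losses are negligible because $\mathtt{OPT}\ge D$.

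Conversely, a randomized 0–1 algorithm gives a fractional algorithm with the same expected value. Cut each item into equal pieces with weights at most $\eta$, and accept the expected fraction of pieces taken. ∎

### Proof of Lemma 2

The item at step $t$ and the decision $x_t$ are determined at step $t$. Hence
$$\mathbb E[x_tv_t]\le\mathbb E[x_tw_t\cdot p(t)]=\mathbb E[x_tw_t\cdot p(n)].$$
Summing and using feasibility gives $\mathbb E[\mathtt{ALG}]\le\mathbb E\sum_jp_j(n)=\sum_jp_j(0)$. An algorithm with ratio $c$ satisfies $\mathbb E[\mathtt{OPT}]\le c\,\mathbb E[\mathtt{ALG}]$, which proves the claim. ∎

## Complete Proof for SSA

### Proof of Lemma 3

Write $\phi_{ij}=\phi_{ij}(s_i)$. By (1), item $i$ raises $\int f_j$ by $s_iw_{ij}\phi_{ij}$. Summed over $j$, this is $s_i\pi_i(s_i)\le s_iv_i'$. At the end, therefore,
$$\sum_j\int_0^1(f_j-z_j)\le\sum_is_iv_i'\le K.\tag{11}$$

By (1) and the convexity of $\psi$, item $i$ raises $\int\ln f_j$ by
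$$\int_0^{w_{ij}}\psi\big((1-f_j/\phi_{ij})^+\big)\ge w_{ij}\psi(s_i).$$
The total increase is $\int\ln(f_j/z_j)$. By Jensen's inequality and (11), this is at most $\ln(1+K/z_j)$, which proves (3).

If Step 3 ever lowers a score, then $\sum_is_iv_i'=K$ and (2) holds. Otherwise $v_i'\le\sum_jw_{ij}\phi_{ij}$ for every $i$.

In that case, fix $j$ and a level $\tau\ge z_j$, and let $\mu(\tau)$ be the measure of $\{f_j>\tau\}$. No update lowers $\mu(\tau)$. An update with $\phi_{ij}>\tau$ changes it to $\min\{1,\mu(\tau)+w_{ij}\}$, because $f_j$ is sorted. Thus at the end
$$\mu(\tau)\ge\min\Big\{1,\sum_{i:\phi_{ij}>\tau}w_{ij}\Big\}\ge\sum_{i:\phi_{ij}>\tau}x_i^*w_{ij}.$$
Integrating over $\tau\ge z_j$ gives $\int(f_j-z_j)\ge\sum_ix_i^*w_{ij}(\phi_{ij}-z_j)$. Summing over $j$ and applying (11) proves (2). ∎

### Proof of Theorem 1

Write $\zeta_j=\zeta_j(R_0)$ and $\varepsilon=1/(R_0+4)$.

*Feasibility.* We have $x_i\le1$ because $N\ge1$. If $W_j\le R_0$, then $\sum_iw_{ij}s_i\le N$ directly. Otherwise $0<\zeta_j\le Z$ and $F(W_j,\ln(Z/\zeta_j))=R_0$. Since $s=1-e^{-\psi(s)}$, Jensen's inequality and (3) give
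$$\sum_iw_{ij}s_i\le F\Big(W_j,\ \ln\frac Z{\zeta_j}+\ln\Big(1+\frac1\varepsilon\Big)\Big)\le R_0+\ln(R_0+5)=N.$$

*Value.* Let $x^*$ be optimal. By (4),
$$\sum_ix_i^*\,z\cdot w_i\le\varepsilon\sum_ix_i^*|w_i|+\varepsilon\sum_j(\zeta_j-C_j)^+\le\varepsilon(\mathtt{OPT}+D)\le2\varepsilon\,\mathtt{OPT}.$$
By (2), $N\cdot\mathtt{SSA}\ge(1-2\varepsilon)\mathtt{OPT}$. The ratio is at most $N+2N/(R_0+2)\le N+4$. ∎

### Proof of Theorem 2

We may assume that the claimed bound is positive. In particular, $e^{-r}\le\varepsilon^5/r$.

*Parameters.* Write $\zeta_j=\zeta_j(r)$. Since $0<r\le R_0$, continuity gives $\sum_j(\zeta_j-C_j)^+\ge D$. Choose a minimal set $J\subseteq\{j:\zeta_j>C_j\}$ with $\sum_{j\in J}\zeta_j\ge D$. Every $j\in J$ has $W_j>r$ and $\zeta_j\le Ze^{-r}$. Hence
$$D\le\sum_{j\in J}\zeta_j\le D+Ze^{-r}\le2\varepsilon^5Z/r.\tag{12}$$
Put $\Delta=\ln(2r/\varepsilon^4)$, so that $\Delta+1\le5\ln(r/\varepsilon)<r$. For $j\in J$, define
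$$\gamma_j=\frac{\zeta_j}{\varepsilon^2},\qquad T_j=\lfloor\min\{W_j,r/\varepsilon\}\rfloor,\qquad q_j=\exp\Big(-\frac{\ln(Z/\zeta_j)-\Delta}{T_j}\Big)<1.$$
Let $\gamma=\sum_{j\in J}\gamma_j$. We have $F(W_j,\ln(Z/\zeta_j))=r$, and also $F(r/\varepsilon,\ln(Z/\zeta_j))\ge F(r/\varepsilon,r)\ge(1-\varepsilon)r$. The Lipschitz property now gives
$$T_j(1-q_j)\ge(1-\varepsilon)r-\Delta-1.\tag{13}$$

*Input.* Process the resources of $J$ one after another. Resource $j$ starts alive. In round $t=1,\dots,T_j$, if it is alive, it generates an offer of value $v=\gamma_jq_j^{-(t-1)}$. It then survives with probability $q_j$, independently of everything else.

Let $\bar w$ have coordinates $\min\{W_k,1\}$, so that $\theta|\bar w|=Z$. The offer has weight $(1-\varepsilon)\mathbf e_j+c\bar w$, where $c\ge0$ is the least number that makes its density at most $\theta$. Then $c\le v/Z$, and the density is at least $1$ because $v>C_j$.

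Present the offer as an item unless it would raise the total presented value above $\varepsilon Z$. The terms $c\bar w$ of the presented items sum to at most $\varepsilon\bar w$, so no announced total is exceeded. Finish with one item of density $1$ that carries all remaining weight. Its weight on resource 1 is at least $\varepsilon(W_1-1)\ge\varepsilon W_1/2$, and its value is at most $DW_1$.

*Prices.* Give each $j\in J$ the initial price $\gamma_j/(1-\varepsilon)$. After each of its rounds, divide the price by $q_j$ on survival and set it to $0$ on death. Add the constant $2D/\varepsilon$ to the price of resource 1. These martingale prices cover the value of every item. By (12), their initial sum is at most
$$\gamma\Big(\frac1{1-\varepsilon}+2\varepsilon\Big)\le\frac{\gamma}{1-3\varepsilon}.$$

*Offline value.* Let $X_j$ be the value of the offer after which $j$ dies, or $0$ if it never dies. Then $\mathbb EX_j=\gamma_jT_j(1-q_j)$.

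Let $\mathcal E_j$ be the event that the other resources generate total value at most $\varepsilon Z/2$. It is independent of $X_j$. By (12), the expected generated value is at most $\gamma r/\varepsilon\le2\varepsilon^2Z$. Markov's inequality gives $\Pr[\mathcal E_j]\ge1-4\varepsilon$.

Each offer has value at most $\gamma_jq_j^{-T_j}=\varepsilon^2Z/(2r)$, so $j$ itself generates at most $\varepsilon Z/2$. On $\mathcal E_j$, therefore, every offer is presented. Taking at most one presented offer from each resource is feasible. Thus $\mathtt{OPT}\ge\sum_jX_j\mathbf 1_{\mathcal E_j}$, and (13) gives
$$\mathbb E[\mathtt{OPT}]\ge(1-4\varepsilon)\,\gamma\,\big((1-\varepsilon)r-\Delta-1\big).$$
Lemma 2 yields $R^*\ge(1-8\varepsilon)r-\Delta-1$, which is at least the claimed bound. ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 1 and $R^*\le\Lambda$. For the first lower bound, apply Theorem 2 with $\varepsilon=1/16$ and $r=\min\{R_0,\varepsilon^5\Lambda\}$, using $R^*\ge1$ when $r$ is bounded. For the second, take $r=R_0$ and $\varepsilon=\max\{(R_0/\Lambda)^{1/5},1/R_0\}$. ∎

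## Complete Proof for ASA

### Proof of Lemma 4

For $\xi=(\xi^1,\xi^2,\xi^3,\xi^4)\in\mathbb R^{4d}$, perturb the definition of a plan. Replace the right sides of (5) by $\xi^1$ and $\xi^2$, and add $\xi^3_k$ and $\xi^4_k$ to the right sides of (6). Let $\Phi(\xi)$ be the supremum of $G-R_1Y$ over these perturbed plans.

Perturbed plans can be scaled and concatenated, so $\Phi$ is concave and positively homogeneous. At $\xi_0=(\mathbf W,\mathbf 1,0,0)$, we have $\Phi(\xi_0)\le0$. Near $\xi_0$, we have $\Phi>-\infty$, by taking one batch of score $0$ and large numbers $y_k$.

A concave function that is finite at an interior point of its domain has a supergradient there (Rockafellar 1970, Theorems 7.2 and 23.4). Write a supergradient at $\xi_0$ as $\omega=(-\nu,\lambda,a,b)$. Since $\Phi$ is nondecreasing in $\xi^2,\xi^3,\xi^4$, we have $\lambda,a,b\ge0$. Homogeneity gives
$$\omega\cdot\xi_0=\Phi(\xi_0)\le0,\qquad \Phi(\xi)\le\omega\cdot\xi\quad\forall\xi.$$
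The first relation is the first part of (8). Apply the second to two perturbed plans, each time choosing $\xi$ to make all constraints tight. The empty list with $y=\mathbf e_k$ gives the second part of (8). A single batch with label $k$ and $y=0$ gives (9).

Finally, (9) at $s=0$ says $\nu\cdot w\le a_kv$. Also $s(v-\lambda\cdot w)\le\psi(s)v$. Replacing $b_k$ by $\min\{b_k,1\}$ therefore preserves (8) and (9). ∎

### Proof of Theorem 3

If $v_i'=0$ then $s_i=0$, so $s_iv_i'=s_i(v_i-\lambda\cdot w_i)$ for every item.

*Feasibility.* Since $\nu\cdot w_i\le a_1v_i\le R_1v_i$, we have $Nx_i\le R_1+2\le N$. Next,
$$\ln(1+Z/z_k)\le\ln\big(3\Lambda k(1+\ln k)^2\big)\le\ell_k+2\ln\ell_k.$$
Because $b_k\in[0,1]$, concavity gives $b_k\ln\ell_k\le\ln(1+b_k\ell_k)\le\ln(1+R_1)$. By (9), (3), and (8),
$$N\sum_iw_{ik}x_i\le a_kW_k+b_k(\ell_k+2\ln\ell_k)+1\le N.$$

*Value.* Comparison with an integral gives $\sum_kz_k\le D$. Hence (2) implies $\sum_is_iv_i'\ge\mathtt{OPT}-\sum_j\lambda_j-D$. By (8),
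$$N\cdot\mathtt{ASA}\ge\sum_is_iv_i'+\nu\cdot\mathbf W+D\ge\mathtt{OPT}.\qquad∎$$

### Proof of Theorem 4

The claim is trivial if $R_1\le4$. Fix a plan with ratio $r=G/Y>4$. By (7), $r\le\min\{\Lambda,W_1\}$. Put $\sigma=r^{-1/2}$ and $\Delta=\ln(12\Lambda^4)$.

Batches may be split into proportional parts. To *reset* a part is to change its score to $0$. We call $\sum_hV_h\psi(s_h)$ the *entropy* of a collection of batches.

*Step 1: Remove small scores.* Split each batch of score $s\in(0,\sigma)$. Give a share $s/\sigma$ the score $\sigma$, and reset the rest. This preserves (5) and the gain. It multiplies each label's entropy by at most $\psi(\sigma)/\sigma\le1/(1-\sigma)$.

Now reset a share $\sigma$ of every batch. The result is a plan with gain $(1-\sigma)G$ in which all positive scores are at least $\sigma$. By (5), the batches of positive score have total weight at most $1/\sigma\le\sigma W_1$ on resource 1.

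*Step 2: Form rounds.* Class $m$ consists of the batches with labels in $[2^m,2^{m+1})$, where $2^m\le d$. Let $Y_m$ be the sum of $y_k$ over these labels. The class has value at most $Y_mW_{2^m}$ and entropy at most $Y_m\ln(6\Lambda2^m)$. Modify each nonempty class as follows.

1. Reset parts until the entropy has fallen by $Y_m\Delta$ or has reached $0$. Since $s\le\psi(s)$, this loses gain at most $Y_m\Delta$.
2. Sort the batches of positive score by score, and cut them into consecutive groups of value exactly $Y_m$. Reset the incomplete last group, losing gain at most $Y_m$.
3. Merge each group into one batch with the group's smallest score. The score differences telescope, so this loses gain at most $Y_m$.

The conditions (5) still hold, and the total gain is at least
$$Y(r-\sqrt r-\Delta-2).\tag{14}$$

Call a class *active* if it contains a merged batch. In an active class, write the merged batches as $(u_t,s_t)$ for $t=1,\dots,T_m$. Each has value $Y_m$, and
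$$1\le T_m\le W_{2^m},\qquad\prod_t(1-s_t)^{-1}\le6\Lambda2^me^{-\Delta}=2^{m-1}/\Lambda^3.$$

*Step 3: Select resources.* In an active class, set $n_{T_m+1}=1$ and $n_t=\lceil n_{t+1}/(1-s_t)\rceil$. Unrolling this recursion, with $s_t\ge\sigma\ge1/\Lambda$, gives
$$2\le n_1\le\prod_t(1-s_t)^{-1}\sum_{i\ge0}(1-\sigma)^i\le2^{m-1}/\Lambda^2.$$
In particular, $m\ge2$. Let $S_1$ consist of the $n_1$ resources of smallest capacity in the block $\{2^{m-1},\dots,2^m-1\}$.

These blocks are disjoint and exclude resource 1. Every resource in the block has total at least $W_{2^m}\ge1$. Let $S$ be the union of the sets $S_1$ over the active classes, and let $C(S)$ be its total capacity. Then
$$\theta\,C(S)\le Z/\Lambda^2=D/\Lambda\le Y/r.\tag{15}$$

*Step 4: Build the input.* Process the active classes one after another. Let $u_t^-$ be $u_t$ with its coordinates in $S$ set to zero, and put $V_t^-=Y_m|u_t^-|/|u_t|$. In round $t$, present for each $j\in S_t$ an item with
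$$\text{weight }\ \mathbf e_j+u_t^-/n_t,\qquad\text{value }\ C_j+V_t^-/n_t.$$
Its density lies in $[1,\theta]$. After the round, let $S_{t+1}$ be a uniformly random $n_{t+1}$-element subset of $S_t$.

No total is exceeded. Outside $S$ this follows from (5), and on $S$ it follows from $T_m\le W_{2^m}$. Finish with one item of density $1$ that carries all remaining weight.

*Step 5: Bound the offline value.* In round $t$, take each item indexed by $S_t\setminus S_{t+1}$ to the extent $s_tn_t/(n_t-n_{t+1})\le1$. Each resource of $S$ is used by at most one chosen item. Outside $S$, the loads are at most $1$ by (5).

This solution earns at least $\sum s_tV_t^-$, summed over all classes and rounds. We have $Y_m-V_t^-\le\theta\sum_{j\in S}C_ju_{tj}$, so by (5) the deleted coordinates cost at most $\theta C(S)$. By (14) and (15), every outcome satisfies
$$\mathtt{OPT}\ge Y(r-\sqrt r-\Delta-3).$$

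*Step 6: Define prices.* During round $t$ of an active class, give each $j\in S_1$ the price
$$C_j+\mathbf 1[j\in S_t]\,Y_m/n_t.$$
Use $t=1$ before the class begins and $t=T_m+1$ after it ends. Give resource 1 the constant price $Y'/(1-\sigma)$, where $Y'$ is the sum of $Y_m$ over the inactive classes. All other prices are $0$. These prices form a martingale and cover every item presented in a round.

They also cover the final item. The terms $C_j$ pay for its size on $S$. Its size outside $S$ is at most the total value of the batches of score $0$, which is paid for as follows.

- In an active class, these batches have value at most $Y_m(W_{2^m}-T_m)$. The last survivor has extra price $Y_m$, and the final item has weight at least $W_{2^m}-T_m$ on it.
- In the inactive classes, these batches have total value at most $Y'W_1$. By Step 1, the final item has weight at least $(1-\sigma)W_1$ on resource 1.

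By (15), the initial prices sum to at most $Y(\frac1{1-\sigma}+\frac1r)$. Lemma 2 gives
$$R^*\ge(r-\sqrt r-\Delta-3)(1-\sigma-1/r)\ge r-2\sqrt r-\Delta-4.$$
Let $r\to R_1$ and use $\ln12<3$. ∎

### Proof of Theorem 5

Theorems 1 and 3 give the upper bound. For the lower bound, we may assume $R\ge10$.

If $\Lambda\ge R^6$, then Theorem 2 with $r=R$ and $\varepsilon=1/R$ gives $R^*\ge R-10\ln R-8$.

If $\Lambda<R^6$, then Theorem 4 gives $R^*\ge R-2\sqrt R-24\ln R-7$, because $t-2\sqrt t$ is increasing for $t\ge1$. ∎

## Complete Proof for BWA

### Proof of Theorem 6

*Upper bound.* The proportional rule has ratio at most $W$, which settles the case $W<2$. Let $W\ge2$. Then $Nx_i\le2\le N$.

Applying $\ln y\le y-1$ at $y=(1-s)/q$ gives $s\le g+q\psi(s)$. Hence $\max\{s,g\}\le g+q\psi(s)$. Since $\ln(1+d(\theta-1))\le\ell$, inequality (3) shows that every load is at most $(gW+q\ell+2)/N=1$.

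By (2), $\sum_is_iv_i'\ge\mathtt{OPT}-2$. Also $v_i=|w_i|+v_i'$ and $\sum_i|w_i|=W$. Using $\mathtt{OPT}\le\theta$, we obtain
$$N\cdot\mathtt{BWA}\ge gW+(\mathtt{OPT}-2)+2\ge(1+gW/\theta)\,\mathtt{OPT}.$$
By (10), $\rho=gT+q\ell$ and $W-T=W\rho/\theta$. Thus $N=\rho(1+gW/\theta)+2$, and the ratio is at most $\rho+2$.

*Lower bound.* We may assume $\rho\ge1$, so that $\ell\ge1$. All the functions $\zeta_j$ coincide, and (4) gives $d\,\zeta_1(R_0)\le2$. Therefore
$$R_0\ge F(W,\ell-\ln2)\ge\rho-1.$$

Next let $s=\rho/T=1-q$, so that $1/s\le W$. Consider two batches with label $d$. The first has weight $\mathbf 1/s$, density $\theta$, and score $s$. The second has the remaining weight, density $1$, and score $0$. Set $y_d=\theta/\rho$ and all other $y_k=0$. Then (5) holds, and (6) follows from
$$\frac\theta s+W=\frac{\theta T}\rho+W=y_dW,\qquad\frac\theta s\,\psi(s)=y_d\,\ell\le y_d\,\ell_d.$$
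This plan has gain $\theta$, so $R_1\ge\rho$. Theorem 5 completes the proof. ∎

### Proof of Theorem 7

*Upper bound.* An optimal solution leaves out size at least $W-1$, so $\sum_iv_i\ge\mathtt{OPT}+W-1$. The proportional rule therefore has ratio at most $W\cdot\mathtt{OPT}/(\mathtt{OPT}+W-1)$. This is at most $P$ because $\mathtt{OPT}\le\theta$.

*Lower bound.* Let $n=\lceil P\rceil$, fix an integer $M\ge2$, and suppose $d>M^n$. Let $S_1$ consist of the $M^n$ resources of smallest capacity. Their total capacity is at most $\delta=M^n/d$. Let $u$ equal $0$ on $S_1$ and $1$ elsewhere.

In round $t=1,\dots,n$, present for each $j\in S_t$ an item with
$$\text{weight }\ \frac Pn\mathbf e_j+\frac u{n|S_t|},\qquad\text{value }\ \frac PnC_j+\frac{\theta|u|}{n|S_t|},$$
where $|S_t|$ is the cardinality of $S_t$. Then let $S_{t+1}$ be a uniformly random subset of $S_t$ with $|S_t|/M$ elements. Since $P\le W$, no total is exceeded. Finish with one item of density $1$ that carries all remaining weight.

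Taking the items indexed by $S_t\setminus S_{t+1}$ in every round is feasible. Hence $\mathtt{OPT}\ge\theta(1-\delta)(1-1/M)$.

In round $t$, give each $j\in S_1$ the price $C_j+\mathbf 1[j\in S_t]\,\theta/(P|S_t|)$, using $t=n+1$ for the final item. These prices form a martingale and cover the items of every round. The terms $C_j$ pay for the final item's size on $S_1$. Its size elsewhere is at most $W-1$, and the last survivor's extra price pays exactly
$$\frac\theta P(W-P)=W-1.$$
Lemma 2 now gives
$$R^*\ge\frac{\theta(1-\delta)(1-1/M)}{\theta/P+\delta}.$$
Letting $d\to\infty$ and then $M\to\infty$ proves $R^*\to P$. Finally, $P$ increases to $\theta$ as $W\to\infty$. ∎
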